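# UNIFORM LOW-RANK RECOVERY WITH STRUCTURALLY RANDOM MATRICES: A MEASUREMENT BOUND THAT IS TIGHT FOR THE WALSH–HADAMARD TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Affine rank minimization asks for the matrix of least rank that agrees with given linear measurements. A structurally random matrix takes such measurements quickly: it flips signs at random, applies one unitary transform with entries of size $\mathcal O(1/\sqrt{mn})$, and subsamples. For $m\times n$ matrices of rank $r$, Do, Chen, Nguyen, Gan and Tran gave the bound $\mathcal O(r(m+n)\log^3 mn)$ on the number of measurements needed by nuclear norm minimization. For $m\le n$ and Fourier or Hadamard transforms, later results reduce it to $\mathcal O(rn\log n\log(em/r))$. This paper proves that
$$\mathcal O\big(rn\,[\log n+\log(2r)\log(em/r)]\big)$$
measurements suffice, with high probability, for the rank restricted isometry property at any fixed distortion. They therefore suffice to recover all matrices of rank at most $r$ simultaneously. For bounded rank, a single logarithm remains. For the Walsh–Hadamard transform we prove that this bound, capped at $mn$, has the optimal order for simultaneous recovery, for every rank, every aspect ratio and every decoder.

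***Index Terms***— Rank minimization, nuclear norm, structurally random matrices, restricted isometry property, Walsh–Hadamard transform

## 1. INTRODUCTION

Given a linear map $\mathcal A$ on $\mathbb R^{m\times n}$ and data $\mathbf b$, affine rank minimization is the problem
$$X_r=\operatorname{argmin}\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=\mathbf b. \tag{1}$$
Its usual convex relaxation [1] minimizes the sum of the singular values:
$$X_{\rm nuc}=\operatorname{argmin}\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=\mathbf b. \tag{2}$$
Throughout, $1\le r\le m\le n$, $n\ge2$ and $d=mn$. Let $\delta_r(\mathcal A)$ be the least $\delta$ such that
$$\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le r. \tag{3}$$
If $\delta_{5r}<1/10$, every matrix of rank at most $r$ is the unique solution of both (1) and (2) for its own data [2, Theorems 3.2 and 3.3]. Gaussian maps meet this condition with $\mathcal O(rn)$ measurements [3], but they have no fast implementation.

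A structurally random matrix (SRM) with the local randomizer acts by
$$\mathcal A(X)=\sqrt{d/M}\;\mathbf{DFR}\,\operatorname{vec}(X), \tag{4}$$
where

- $\mathbf R$ is diagonal with independent uniform signs;
- $\mathbf F$ is a fixed real or complex unitary $d\times d$ matrix with $|F_{ij}|\le K/\sqrt d$, such as the DFT, the DCT or the Walsh–Hadamard transform (WHT);
- $\mathbf D$ keeps the coordinates in $\Omega=\{i:\chi_i=1\}$. The $\chi_i$ are independent Bernoulli variables of mean $p=M/d$, independent of $\mathbf R$.

Thus $M$ is the expected number of measurements. Do et al. [4] gave the sufficient condition $M\gtrsim rn\log^3 n$.

The best bound that we know of comes from a reduction to sparse vectors. Krahmer and Ward [5] showed that random column signs turn a restricted isometry of order $k$ into an embedding of any fixed set of $e^{ck}$ points. Applied to a net, with $k$ of order $rn$, this gives (3); see [6]. The sparse bound of Haviv and Regev [7] then returns $rn\log^3n$. For $K=1$, the recent bound $k\log(2k)\log(2ed/k)$ of Burstein, Iosevich and Krause [8] gives
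$$M\gtrsim rn\log n\,\log(em/r). \tag{5}$$
This route goes no further for the WHT, because the sparse bound is sharp in the range covered by Błasiok et al. [9]. For related operator bases, Liu [10] proved uniform recovery from $\mathcal O(rn\log^6n)$ measurements, and Gross [11] treated the recovery of one fixed matrix.

In this paper we analyze low-rank matrices directly. Put
$$H=\log(em/r),\qquad \Lambda=\log n+H\log(2r). \tag{6}$$
We prove that $M\gtrsim rn\Lambda$ suffices for every fixed $K$ and distortion (Theorem 3.1). For the WHT, order $\min\{d,rn\Lambda\}$ is also necessary for uniform recovery (Theorem 4.1). The gain over (5) has order $\min\{H,\log n/\log 2r\}$. It is unbounded when $r=n^{o(1)}$ and $m/r\to\infty$. For square matrices of bounded rank, the bound drops from $n\log^2n$ to $n\log n$.

Several ingredients come from earlier work:

- Section 2 adapts to Schatten norms the descent of [8], in which one potential pays for the corrections at all amplitudes. The level sets follow [7].
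- Separating large from flat parts of a signal follows [5].
- Offsetting a counting logarithm by a Poisson tail goes back to work on $\Lambda(p)$ sets [12, 13].
- The truncation of squares is standard; see [14] for a recent use with Hadamard transforms.
- The converse uses the subspace count of [9] and the coupon-collector obstruction described in [15].

The main new steps are Proposition 3.2 and the reduction of general low-rank matrices to it. That proposition confines the large measurements to small sets with short descriptions, so that a correction costs order $\log 2r$ rather than $\log n$.

## 2. ALGORITHM DESCRIPTION

We change neither the operator (4) nor the decoder (2). The algorithm of this section is a tool for the analysis. It approximates the squared measurements of a low-rank matrix by a vector with a short description.

Let $\mathbf F'$ be the real or the imaginary part of $\mathbf F$. Define real $m\times n$ matrices $B_1,\dots,B_d$ by
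$$z_i=z_i(X)=\langle B_i,X\rangle=\sqrt d\,(\mathbf F'\mathbf R\operatorname{vec}X)_i .$$
For $g\in\mathbb R^d$ write $\mathsf Pg=\frac1d\sum_ig_i$ and $\mathsf P_\Omega g=\frac1M\sum_{i\in\Omega}g_i$. Scalar functions act coordinatewise. Summed over the two choices of $\mathbf F'$, the quantities $\mathsf P_\Omega z^2$ and $\mathsf Pz^2$ give $\|\mathcal A(X)\|^2$ and $\|X\|_F^2$. For either choice,
$$|(B_i)_{ab}|\le K,\qquad \mathsf Pz^2\le\|X\|_F^2. \tag{7}$$

Constants $C$ depend only on $K$, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $\mathcal T_s$ be the set of matrices of rank at most $s$ and Frobenius norm at most $1$. We split $x^2=\phi_\tau(x)+\psi_\tau(x)$, where
$$\phi_\tau(x)=\min(x^2,\tau^2),\qquad \psi_\tau(x)=(x^2-\tau^2)_+ .$$
In this section $\mathbf R$ is fixed, and we assume that
$$\|B_i\|\le K_1\sqrt n\quad\text{for all } i, \tag{8}$$
where $K_1\ge2$ depends only on $K$. Proposition 3.1 will supply (8).

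Fix $s\ge r$. On $\mathcal T_s$ we have $|z_i|\le\kappa:=K_1\sqrt{sn}$. Fix $0<\eta\le1/8$ and $0<\tau\le\kappa$. Choose thresholds $t_j=2^{-j}t_0$, $0\le j\le j_*$, with $\kappa/4<t_0\le\kappa/2$ and $t_{j_*}=\tau/2$. An index $i$ has *level* $j$ if $2t_j\le|z_i|<4t_j$. Thus $i$ has a level exactly when $|z_i|\ge\tau$.

The input is a matrix $X\in\mathcal T_s$ and *search sets* $N_0,\dots,N_{j_*}\subset[d]$. An index of level $j$ outside $N_j$ is *missed*. Set $q=1+H\ge2$, $\beta=qm^{2/q}K_1^2n$ and $\Phi(W)=\frac12\|W\|_{S_q}^2$, where $S_q$ denotes the Schatten norm. The current prediction is always $\hat z_i=\langle B_i,\nabla\Phi(W)\rangle$.

**Step 1** Set $W=0$ and $j=0$.

**Step 2** While some $i\in N_j$ has $|z_i-\hat z_i|>\eta t_j$, take the first such $i$ and add $\operatorname{sign}(z_i-\hat z_i)\,\eta t_jB_i/\beta$ to $W$. Record the signed numbers of these corrections in $\nu_j\in\mathbb Z^{N_j}$.

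**Step 3** Let $E_j$ consist of the $i\in N_j\setminus\bigcup_{l<j}E_l$ with $t_j\le|\hat z_i|\le5t_j$, and put $g_j=\psi_\tau(\hat z)\mathbf 1_{E_j}$. If $j=j_*$, output $G=\sum_lg_l$. Otherwise increase $j$ and return to Step 2.

**Proposition 2.1.** *(a) The algorithm terminates. Its output satisfies $0\le G_i\le2z_i^2\mathbf 1_{\{|z_i|>\tau/2\}}$ for all $i$, and $|G_i-\psi_\tau(z_i)|\le4\eta z_i^2$ unless $i$ is missed.*

*(b) Let $(N(o))_o$ be a finite family of sets with costs $c(o)$ such that $\sum_oe^{-c(o)}\le1$, and let $\Theta\ge2$. Let $\zeta_i$ be independent with $\mathbb Ee^{u\zeta_i}\le e^{\alpha u}$ for $0\le u\le\lambda$. There is a random variable $T\ge0$ with $\mathbb ET\le1$ such that, for all $X\in\mathcal T_s$ and all choices $N_j=N(o_j)$,*
$$\sum_i(\zeta_i-\alpha)G_i\le\frac C\lambda\Big[sn\big(\eta^{-2}H\log\Theta+T\big)+\sum_jt_j^2\Big(c(o_j)+\frac{|N_j|}\Theta\Big)\Big]. \tag{9}$$

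*Proof.* The inequality of Ball, Carlen and Lieb [16] gives
$$\Phi(W+B)+\Phi(W-B)\le2\Phi(W)+(q-1)\|B\|_{S_q}^2 .$$
Since $(q-1)\|B_i\|_{S_q}^2\le\beta$, the function $u\mapsto\Phi(W+uB_i)-\beta u^2/2$ is concave. Hence $\Phi(W+uB_i)\le\Phi(W)+u\hat z_i+\beta u^2/2$.

A correction at stage $j$ therefore lowers $\Phi(W)-\langle W,X\rangle$ by at least $\eta^2t_j^2/(2\beta)$. This potential starts at $0$. By Hölder's inequality for Schatten norms, it is never below $-\frac12s^{1-2/q}$. So the algorithm terminates, and since $(m/s)^{2/q}\le e^2$,
$$\sum_jt_j^2\|\nu_j\|_1\le\eta^{-2}\beta s^{1-2/q}\le C\eta^{-2}snH. \tag{10}$$

On $E_j$, the prediction at stage $j$ satisfies $|z_i-\hat z_i|\le\eta|\hat z_i|$. This gives both estimates of (a) there. Outside $\bigcup E_j$ we have $G_i=0$. An index of level $j$ that is not missed lies in $\bigcup_{l\le j}E_l$, and an index with no level has $\psi_\tau(z_i)=0$. This proves (a).

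For (b), any record $\mathfrak r=((o_0,\nu_0),\dots,(o_j,\nu_j))$ determines $W$ after each stage up to $j$. It thus determines $g_j$ without reference to $X$, and $0\le g_j\le25t_j^2$. Put
$$b_l=c(o_l)+\|\nu_l\|_1\log\Theta+4|N(o_l)|/\Theta+1,\qquad Y_{\mathfrak r}=\frac{\lambda}{25t_j^2}\sum_i(\zeta_i-\alpha)g_j(i).$$
Then $\mathbb Ee^{Y_{\mathfrak r}}\le1$. Since $\sum_{\nu\in\mathbb Z^N}\Theta^{-\|\nu\|_1}\le e^{4|N|/\Theta}$, the weights $e^{-b_0-\dots-b_j}$ sum to at most $1$ over all records of all lengths. Consequently
$$T=\log_+\sum_{\mathfrak r}e^{Y_{\mathfrak r}-b_0-\dots-b_j}$$
has $\mathbb ET\le1$, and $Y_{\mathfrak r}\le b_0+\dots+b_j+T$ for every record. Multiply by $25t_j^2/\lambda$ and sum over $j$. The bounds $\sum_{j\ge l}t_j^2\le\frac43t_l^2$ and (10) give (9). □

## 3. THEORETICAL ANALYSIS

Our main result is the following.

**Theorem 3.1.** *For $K\ge1$ and $0<\delta<1$ there is $C_0=C_0(K,\delta)$ such that, if $\mathcal A$ is the SRM (4) and*
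$$\min\big\{d,\ C_0\,rn\,[\log n+\log(2r)\log(em/r)]\big\}\le M\le d, \tag{11}$$
*then $\delta_r(\mathcal A)\le\delta$ with probability at least $1-1/(mn)$. With a suitable $C_0=C_0(K)$ and the same probability, every $X$ of rank at most $r$ is the unique solution of both (1) and (2) for $\mathbf b=\mathcal A(X)$.*

When $r$ exceeds a small power of $n$, the theorem follows quickly from Proposition 2.1. For smaller ranks we treat three classes in turn: matrices supported on $\mathcal O(r)$ rows and columns, low-rank matrices supported on $n^{0.09}$ rows and columns, and general low-rank matrices.

*Proof.* Fix $\epsilon\le1/8$, small in terms of $K$ and $\delta$. Constants $C_\epsilon$ may depend on $K$ and $\epsilon$. We take $n$ and $C_0$ large in terms of $K$ and $\epsilon$. This loses nothing: for bounded $n$, a large $C_0$ forces $M=d$, and then $\mathcal A$ is an isometry.

A *line* is a row or a column, and $\sigma(W)$ is the largest Euclidean norm of a line of $W$. The letter $\xi$ denotes independent uniform signs. We use the following published facts.

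- **(F1)** If $f$ is convex and $b$-Lipschitz, then $\Pr\{f(\xi)>\mathbb Ef(\xi)+Cb\sqrt u\}\le e^{-u}$ [17, Chapter 6].
- **(F2)** Let $Y=\sup_g|(\mathsf P_\Omega-\mathsf P)g|$, over a set of vectors with $0\le g\le b$ and $\mathsf Pg\le1$. Then $Y\le2\mathbb EY+C(\sqrt{bu/M}+bu/M)$ with probability at least $1-e^{-u}$ [18].
- **(F3)** For any bounded set of vectors, $\mathbb E\sup_g|(\mathsf P_\Omega-\mathsf P)g|\le\frac2M\mathbb E\sup_g|\sum_{i\in\Omega}\xi_ig_i|$. Applying to each $g_i$ a $1$-Lipschitz function that vanishes at $0$ at most doubles the right side [19, Chapters 4 and 6].
- **(F4)** Independent centered symmetric matrices $S_i$ of order at most $d$, with $\|S_i\|\le b$ and $\|\sum\mathbb ES_i^2\|\le v$, satisfy $\mathbb E\|\sum S_i\|\le C(\sqrt{v\log d}+b\log d)$ [20].
- **(F5)** For a fixed $m\times n$ matrix $W$, $\mathbb E\|(\xi_{ab}W_{ab})\|\le C(\sigma(W)+\max|W_{ab}|\sqrt{\log n})$ [21].
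- **(F6)** The matrices of rank at most $r$ and Frobenius norm $1$ contain an $\epsilon$-net $\mathcal X$ of size at most $(9/\epsilon)^{(m+n+1)r}$ [3].

We also use a rounding argument. A matrix in $\mathcal T_r$ factors as $PQ^T$, where $P$ and $Q$ have $r$ columns, $\|P\|\le1$ and $\|Q\|_F\le1$. The nonzero rows of $P$ and $Q$ correspond to its nonzero rows and columns. Rounding a factor with at most $k$ nonzero rows to multiples of $d^{-6}$ leaves $e^{Ckr\log d}$ possibilities and causes a Frobenius error of at most $d^{-5}$.

Put
$$\omega=n^{1/100},\qquad L=\lceil n^{1/4}\rceil,\qquad\tau_0=10^4K\sqrt{\log d}.$$
Call $X\in\mathcal T_r$ *light* if $X=U\Sigma V^T$, where $\|\Sigma\|\le1$, $\|U\|_F^2\le r$, $\|V\|_F^2\le r$, and all rows of $U$ and $V$ have norm at most $\omega^{-4}$. The first proposition contains everything we need from the random signs.

**Proposition 3.1.** *With probability at least $1-d^{-2}$ over $\mathbf R$, the following hold.*

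*(i) Let $w$ be a unit vector with at most $L$ nonzero entries, and let $W'$ arise from $\sum_iw_iB_i$ by setting at most $L$ lines to zero. Then $\|W'\|\le C(\sigma(W')+\sqrt n)$. In particular, (8) holds.*

*(ii) If $r\le\omega$, every light matrix satisfies $\mathsf P(|z|-\tau_0)_+^2\le\omega^{-2}$.*

*Proof.* (i) Fix $w$ and the lines. The entries of $W'$ are independent signs times fixed numbers of size at most $K\sqrt L$. By (F5) and (F1), with probability at least $1-e^{-u}$,
$$\|W'\|\le C\sigma(W')+C\sqrt{L(u+\log n)} .$$
There are $e^{CL\log d}$ choices of the lines and of a point in a $d^{-1}$-net for $w$. Take $u$ to be a larger multiple of $L\log d$, and use $L\sqrt{\log d}\le\sqrt n$. By (7), passing from the net to general $w$ changes $W'$ by at most $d^{-1/2}$ in Frobenius norm.

(ii) Sort the rows of $U$, and those of $V$, into classes $k=4,\dots,50$. For $k<50$, class $k$ holds the rows with norm in $(\omega^{-k-1},\omega^{-k}]$. Class $50$ holds the rest. Class $k$ has at most $\omega^{2k+3}$ members.

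This cuts $X$ into $47^2$ blocks. Write $v=\max(k,l)$. Block $(k,l)$ lies in the set $\mathcal B_{kl}$ of matrices in $\mathcal T_r$ with entries bounded by $\omega^{-k-l}$, at most $\omega^{2v+3}$ nonzero rows and at most $\omega^{2v+3}$ nonzero columns. By rounding, $\mathcal B_{kl}$ contains a $d^{-3}$-net of size $\exp(C\omega^{2v+4}\log d)$.

For a fixed $Y\in\mathcal B_{kl}$ let
$$\Psi(Y)=\big[\mathsf P\big(|z(Y)|-4K\sqrt{\log d}\big)_+^2\big]^{1/2}.$$
This is the distance from $z(Y)$ to a cube, in the normalized Euclidean norm. By (7), it is convex and $\omega^{-k-l}$-Lipschitz in the signs, and $1$-Lipschitz in $Y$. Hoeffding's inequality and $|z_i|\le K\sqrt d$ give $\mathbb E\Psi^2\le2K^2d^{-7}$.

Apply (F1) with $u=\omega^{2v+5}$ at all net points. Except with probability $e^{-u/2}$,
$$\sup_{\mathcal B_{kl}}\Psi\le C\omega^{5/2-\min(k,l)}+Cd^{-3}\le C\omega^{-3/2}.$$
The $47^2$ thresholds sum to at most $\tau_0$. The triangle inequality now gives $[\mathsf P(|z|-\tau_0)_+^2]^{1/2}\le C\omega^{-3/2}\le\omega^{-1}$. □

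From now on we fix such an $\mathbf R$. For a class $\mathcal C$ in the Frobenius unit ball, define
$$\Delta(\mathcal C,f)=\mathbb E\sup_{X\in\mathcal C}\big|(\mathsf P_\Omega-\mathsf P)f(z(X))\big|,$$
and write $\Delta(\mathcal C)$ when $f(x)=x^2$. The next two lemmas control truncated squares and transfer a bound from one class to another.

**Lemma 3.1.** *Suppose that each member of $\mathcal C$ is within $d^{-3}$ of one of at most $e^h$ linear spaces, where $h\ge1$. Suppose that these spaces consist of matrices of rank at most $s$. Then for every $\tau>0$,*
$$\Delta(\mathcal C,\phi_\tau)\le C(\gamma+\sqrt\gamma+1/d),\qquad\gamma=(sn\log d+\tau^2h)/M .$$

*Proof.* Projecting $X$ onto the nearby space changes each $z_i^2$ by at most $2K^2d^{-2}$, and so changes the deviation by at most $C/d$. It remains to treat the unit balls of the spaces.

Fix one space, and let $v_i$ be the vectorized projection of $B_i$ onto it. By (8) and (7), $\|v_i\|^2\le K_1^2sn$ and $\|\sum v_iv_i^T\|\le d$. Since $\phi_\tau(x)$ is a $1$-Lipschitz function of $x^2$, (F3) bounds the expected deviation on the unit ball by $\frac4M\mathbb E\|\sum\xi_i\chi_iv_iv_i^T\|$. By (F4), this is at most $C(\gamma+\sqrt\gamma)$.

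Now apply (F2) to each space with $b=\tau^2$ and $u=h+u'$, take a union bound, and integrate over $u'\ge0$. □

**Lemma 3.2.** *Suppose that $\Delta(\mathcal C)$, $\Delta(\mathcal C,\phi_\tau)$ and $\Delta(\mathcal C',\phi_\tau)$ are at most $C\epsilon$. Suppose that each $X\in\mathcal C'$ has a decomposition $X=X^\flat+X^\sharp$, not depending on $\Omega$, with $X^\flat\in\mathcal C$ and*
$$\mathbb E\sup_{X\in\mathcal C'}\mathsf P_\Omega\big(|z(X^\sharp)|-\epsilon\tau\big)_+^2\le C\epsilon^2. \tag{12}$$
*Then $\Delta(\mathcal C')\le C\epsilon$, with a larger $C$.*

*Proof.* For real $x,y$ and $g=(|y|-\epsilon\tau)_+$, we claim that
$$|\psi_\tau(x+y)-\psi_\tau(x)|\le C(\epsilon x^2+g^2/\epsilon).$$
The left side vanishes unless $\tau\le|x|+|y|$. In that case $|y|\le g+\epsilon\tau$ implies $|y|\le2g+2\epsilon|x|$. The claim follows because the left side is at most $|y|(2|x|+|y|)$.

So the error $e_X=|\psi_\tau(z(X))-\psi_\tau(z(X^\flat))|$ satisfies $\mathbb E\sup_X\mathsf P_\Omega e_X\le C\epsilon$. Since $\mathsf Pe_X=\mathbb E\,\mathsf P_\Omega e_X$, also $\sup_X\mathsf Pe_X\le C\epsilon$. Therefore
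$$\Delta(\mathcal C')\le\Delta(\mathcal C',\phi_\tau)+\Delta(\mathcal C,\psi_\tau)+C\epsilon .$$
Finally, $\Delta(\mathcal C,\psi_\tau)\le\Delta(\mathcal C)+\Delta(\mathcal C,\phi_\tau)$. □

The saving over (5) originates in the next proposition.

**Proposition 3.2.** *Let $s\ge r$, and let $\mathcal C_1\subset\mathcal T_s$ be the class of matrices of Frobenius norm at most $1$ supported on a union of at most $s$ lines. If $M\ge C_\epsilon sn(\log d+H\log2s)$, then $\Delta(\mathcal C_1)\le C\epsilon$.*

*Proof.* Take $\tau=2\sqrt n$. Lemma 3.1, with $h=s\log(2n+1)$, gives $\Delta(\mathcal C_1,\phi_\tau)\le C\epsilon$. To treat $\psi_\tau$, condition on $\Omega$ and put $Z=\sup_{\mathcal C_1}\mathsf P_\Omega z^2$. We construct small search sets inside $\Omega$.

*The family of search sets.* For a line $\ell$, let $\rho_\ell(i,k)$ be the inner product of the restrictions of $B_i$ and $B_k$ to $\ell$. Then $|\rho_\ell(i,k)|\le K^2n$. The restriction of $B_k$ to $\ell$ is a multiple of a member of $\mathcal C_1$, so $\sum_{i\in\Omega}\rho_\ell(i,k)^2\le K^2nMZ$. Thus
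$$\#\{i\in\Omega:|\rho_\ell(i,k)|\ge n/s\}\le K^2s^2MZ/n. \tag{13}$$

The set in (13) is empty unless $\ell$ has at least $n/(K^2s)$ entries. Call such lines *active*. Columns are active only if $n\le K^2sm$, so there are at most $2K^2sm$ active lines. Divide them into at most $\lceil m/r\rceil\le e^H$ fixed groups, each with at most $3K^2s^2$ lines.

A label is a pair $o=(J,\Gamma)$, where $J\subset\Omega$ and $\Gamma$ is a set of groups. Let $N(o)$ be the union of the sets in (13) over $k\in J$ and over the lines in the groups of $\Gamma$. Assign the cost $c(o)=|J|\log d+|\Gamma|H+2$. Then
$$\sum_oe^{-c(o)}\le e^{-2}(1+1/d)^d(1+e^{-H})^{e^H}\le1,\qquad |N(o)|\le C|J||\Gamma|s^4MZ/n. \tag{14}$$

*Choosing $J$.* Let $X\in\mathcal C_1$ be supported on a set $S$ of at most $s$ lines. Write $X=\sum_{\ell\in S}X_\ell$, with disjoint supports and $X_\ell$ supported on $\ell$. In the direct sum over $\ell\in S$, put $\tilde X=(X_\ell)_\ell$ and $\tilde B_i=(B_i|_\ell)_\ell$. Then $\|\tilde X\|\le1$ and $z_i=\langle\tilde B_i,\tilde X\rangle$. Moreover,
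$$\rho(i,k):=\langle\tilde B_i,\tilde B_k\rangle=\sum_{\ell\in S}\rho_\ell(i,k),\qquad z_i^2\le\rho(i,i)\le K^2sn .$$

Go through the $i\in\Omega$ with $|z_i|\ge\tau$ in order of decreasing $|z_i|$. Add $i$ to $J$ if $|\rho(i,k)|\le\frac12|z_iz_k|$ for all $k$ already in $J$. With $Q=\sum_{k\in J}z_k^2$, the Cauchy–Schwarz inequality gives
$$Q^2\le\Big\|\sum_{k\in J}z_k\tilde B_k\Big\|^2\le K^2snQ+\tfrac12Q^2 .$$
Hence $Q\le2K^2sn$ and $|J|\le K^2s$. Let $J_j$ be the set of members of $J$ of level at most $j$. Summing geometric series gives
$$\sum_jt_j^2|J_j|\le Q/3\le K^2sn. \tag{15}$$

*Choosing $\Gamma$.* Let $i\in\Omega$ have level $j$. By construction, some $k\in J_j$ has $|\rho(i,k)|\ge z_i^2/2$; if $i\in J$, take $k=i$. The lines of $S$ with $|\rho_\ell(i,k)|<n/s$ contribute at most $n\le z_i^2/4$ to this sum. So at least $z_i^2/(4K^2n)\ge t_j^2/(K^2n)$ lines of $S$ satisfy $|\rho_\ell(i,k)|\ge n/s$, and all of them are active.

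Draw
$$h_j=\lceil K^2sn\,t_j^{-2}\log(1/\epsilon)\rceil$$
independent uniform active lines of $S$, and let $\Gamma_j$ be the set of their groups. If $S$ has no active line, take $\Gamma_j=\emptyset$. With $o_j=(J_j,\Gamma_j)$ and $N_j=N(o_j)$, each $i\in\Omega$ is missed with probability at most $\epsilon$. We can therefore fix the draws, depending on $X$, so that
$$\sum_{i\in\Omega\text{ missed}}z_i^2\le\epsilon MZ. \tag{16}$$

*The total cost.* There are at most $C\log2s$ levels, and $|\Gamma_j|\le\min(h_j,s)$. Take $\Theta=2s^7/\epsilon^2$. By (14) and (15),
$$\sum_jt_j^2c(o_j)\le C_\epsilon sn(\log d+H\log2s),\qquad\sum_jt_j^2|N_j|/\Theta\le C\epsilon^2MZ .$$
Apply Proposition 2.1 with $\eta=\alpha=\lambda=\epsilon$, once for $\zeta_i=\xi_i$ and once for $\zeta_i=-\xi_i$. The output $G$ is supported in $\Omega$. Part (a) and (16) control the error of replacing $\psi_\tau(z)$ by $G$, and we obtain
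$$\mathbb E_\xi\sup_{\mathcal C_1}\Big|\sum_{i\in\Omega}\xi_i\psi_\tau(z_i)\Big|\le C\epsilon MZ+C_\epsilon sn(\log d+H\log2s).$$

Average over $\Omega$, and use (F3) and $\mathbb EZ\le1+\Delta(\mathcal C_1)$. This gives $\Delta(\mathcal C_1)\le C\epsilon+C\epsilon\,\Delta(\mathcal C_1)$. The last term can be absorbed, since $\Delta(\mathcal C_1)$ is finite and $\epsilon$ is small. □

We return to the theorem and show that the net of (F6) satisfies
$$\Delta(\mathcal X)\le C\epsilon. \tag{17}$$

**Large rank: $r>\omega$.** Use Proposition 2.1 with $s=r$, the single search set $[d]$ of cost $0$, $\Theta=d$ and $\eta=\tau^2=\epsilon$. No index is missed, so $|z_i^2-G_i|\le4\epsilon z_i^2+\epsilon$.

The variables $\zeta_i=\pm(\chi_i-p)$ satisfy $\mathbb Ee^{u\zeta_i}\le e^{pu^2}$ for $0\le u\le1$. We may thus take $\lambda=\epsilon$ and $\alpha=p\epsilon$. Then (9) gives
$$\Delta(\mathcal T_r)\le C\epsilon\big(1+\Delta(\mathcal T_r)\big)+C_\epsilon rnH\log d/M .$$
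Here $\log d\le200\log r$, so (17) follows from (11).

**Small rank: $r\le\omega$, first transfer.** Put $s_0=\lceil r/\epsilon^2\rceil$ and $s=2\lceil s_0/\epsilon^2\rceil$, so that $s\le C_\epsilon r$. Proposition 3.2 gives $\Delta(\mathcal C_1)\le C\epsilon$. By (F2), with $b=K_1^2sn$ and $u=2\log d$, we have $Z\le2$ with probability at least $1-d^{-2}$.

Let $\mathcal C_2$ be the class of sums $Y=Y_1+Y_2$ with $\|Y\|_F\le1$ and $Y_1,Y_2\in\mathcal T_r$, where $Y_1$ has at most $\omega^9$ nonzero rows and $Y_2$ has at most $\omega^9$ nonzero columns. Round the left factor of $Y_1$ to $P$ and the right factor of $Y_2$ to $Q$. Then $Y$ is within $d^{-3}$ of the linear space of all matrices $PA+A'Q^T$, whose members have rank at most $2r$.

So Lemma 3.1 applies to $\mathcal C_2$, and also to $\mathcal C_1$, with $h=\omega^{11}$. For $\tau^2=M\omega^{-12}$ it bounds both truncated deviations by $C\epsilon$.

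For $Y\in\mathcal C_2$, let $Y^\flat$ be its restriction to the union of its $s/2$ rows and $s/2$ columns of largest norm. Here and below, take all rows if there are too few. Then $Y^\flat\in\mathcal C_1$. The remainder $Y^\sharp$ is a submatrix of $Y$ padded with zeros, so it lies in $\mathcal T_{2r}$. Each of its lines has squared norm at most $2/s\le\epsilon^2/s_0$.

Assume $Z\le2$. Let $w$ be a unit vector supported on a set $I\subset\Omega$ with $|I|\le L$, and put $W=\sum w_iB_i$. Obtain $W'$ from $W$ by setting its $s_0$ largest rows and $s_0$ largest columns to zero. For every $X\in\mathcal C_1$ we have $\langle W,X\rangle=\sum w_iz_i(X)\le\sqrt{2M}$. It follows that
$$\|W-W'\|_F^2\le2M,\qquad\sigma(W')^2\le2M/s_0 .$$
The restriction of $Y^\sharp$ to the removed lines has squared norm at most $2\epsilon^2$. Since $2s_0\le L$, Proposition 3.1(i) yields
$$\langle W,Y^\sharp\rangle\le2\epsilon\sqrt M+C\sqrt{2r}\big(\sqrt{2M/s_0}+\sqrt n\big)\le C\epsilon\sqrt M .$$

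Thus $\sum_{i\in I}z_i(Y^\sharp)^2\le C\epsilon^2M$ for every such $I$. Since $L\tau^2\ge\omega^{13}M$, fewer than $L$ indices of $\Omega$ can have $|z_i(Y^\sharp)|>\epsilon\tau$. Therefore
$$\mathsf P_\Omega\big(|z(Y^\sharp)|-\epsilon\tau\big)_+^2\le C\epsilon^2 .$$
When $Z>2$, the left side is still at most $d$, by (7). That event adds at most $1/d$ to the expectation. Hence (12) holds, and Lemma 3.2 gives $\Delta(\mathcal C_2)\le C\epsilon$.

**Small rank, second transfer.** Let $X=U\Sigma V^T\in\mathcal X$ be a singular value decomposition with $r$ columns in $U$ and $V$. Each of $U$ and $V$ has at most $r\omega^8\le\omega^9$ rows of norm above $\omega^{-4}$. Setting these rows to zero produces a light matrix $X^\sharp$, and $X^\flat=X-X^\sharp\in\mathcal C_2$.

Apply Proposition 2.1 to light matrices with $s=r$, the single search set $[d]$, $\Theta=d$, $\eta=1/8$ and $\tau=4\tau_0$. Part (a) gives
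$$\tfrac14z_i^2\mathbf 1_{\{|z_i|>8\tau_0\}}\le G_i\le8(|z_i|-\tau_0)_+^2 .$$
By Proposition 3.1(ii), $\mathsf PG\le8\omega^{-2}$.

In part (b) take $\zeta_i=\chi_i$. Since $\mathbb Ee^{u\chi_i}\le\exp(pue^u)$, we may use $\lambda=\log\omega$ and $\alpha=p\omega$. This large value of $\lambda$ cancels the factor $\log\Theta=\log d\le200\log\omega$:
$$\mathbb E\sup_{X\text{ light}}\mathsf P_\Omega(|z|-8\tau_0)_+^2\le\frac{32}\omega+\frac{C\,rnH\log d}{M\log\omega}\le\epsilon^2 .$$

This is (12) with $\tau=8\tau_0/\epsilon$. For this $\tau$, apply Lemma 3.1 to $\mathcal C_2$ with $h=\omega^{11}$. Apply it also to $\mathcal X$, using one-dimensional spaces and $h=3rn\log(9/\epsilon)$. In both cases $\gamma\le C_\epsilon rn\log d/M\le\epsilon^2$. Lemma 3.2 now gives (17).

**Completion.** By (17) and (F2), with $b=K_1^2rn$ and $u=2\log d$, we have $\sup_{\mathcal X}|(\mathsf P_\Omega-\mathsf P)z^2|\le C\epsilon$ except with probability $d^{-2}$. Add the estimates for the real and imaginary parts of $\mathbf F$. Counting the exceptional events of Proposition 3.1, with probability at least $1-4d^{-2}\ge1-1/d$,
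$$\big|\|\mathcal A(X)\|^2-1\big|\le C\epsilon\quad\text{for all }X\in\mathcal X .$$

Let $A_*=\sup_{\mathcal T_r}\|\mathcal A(X)\|$. A matrix of rank at most $r$ and Frobenius norm $1$ differs from its nearest net point by a sum of two members of $\epsilon\mathcal T_r$. Thus $A_*\le1+C\epsilon+2\epsilon A_*$, and every such matrix has $\|\mathcal A(X)\|\ge1-C\epsilon-2\epsilon A_*$. It follows that $\delta_r\le C\epsilon\le\delta$.

For recovery, apply this with $\delta=1/11$ and with $\min(5r,m)$ in place of $r$, which increases $r\Lambda$ by at most a constant factor. Then use [2, Theorems 3.2 and 3.3]. The isometry constant there is defined with unsquared norms and is no larger than ours. □

## 4. CONVERSE RESULTS

For the WHT, neither term of $\Lambda$ can be reduced in order.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m\le n$ be powers of two, let $\mathbf F$ be the normalized WHT in Sylvester order, and let $\operatorname{vec}$ stack columns. Suppose that $0<M\le c\min\{d,rn\Lambda\}$. Then for every $\mathbf R$, with probability at least $1-e^{-\sqrt n/33}$ over $\mathbf D$, the kernel of $\mathcal A$ contains a nonzero matrix of rank at most $r$. On this event no decoder recovers all matrices of rank at most $r$.*

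*Proof.* Write $m=2^\mu$, $k=\lfloor\log_2r\rfloor$ and $l=\mu-k$. Index coordinates by $(a,b)\in\mathbb F_2^\mu\times\mathbb F_2^{\log_2n}$. For an $l$-dimensional subspace $U\subset\mathbb F_2^\mu$ and a point $b_0$, define
$$X_{ab}=R_{(a,b),(a,b)}\,\mathbf 1_{U^\perp}(a)\,(-1)^{b\cdot b_0}.$$
This matrix has $2^k\le r$ nonzero rows, and $\mathbf{FR}\operatorname{vec}X$ is supported on $U\times\{b_0\}$. So it lies in the kernel if $\Omega$ avoids that set.

For a given $b_0$, let $\pi$ be the probability that $\Omega$ avoids $U\times\{b_0\}$ for some $U$. These events are independent for the $n$ values of $b_0$. It therefore suffices to prove that $\pi\ge1/(33\sqrt n)$.

We have $\Lambda\le\log n+(k+2)(l+1)\le C\max(\log n,kl)$ and $p2^l\le2M/(rn)$. For small $c$ this gives
$$p\le\tfrac12,\qquad p2^l\le\tfrac1{12}\max(\log n,kl).$$
In particular, $1-p\ge e^{-2p}$. If $p2^l\le\frac1{12}\log n$, a single subspace already gives $\pi\ge n^{-1/6}$.

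Otherwise $p2^l\le kl/12$ and $k,l\ge1$. As in [9], apply the second moment inequality to the number of avoided subspaces. Let $U,U'$ be independent uniform $l$-dimensional subspaces, and put $u=l-\dim(U\cap U')$. Then
$$1/\pi\le\mathbb E(1-p)^{-|U\cap U'|}\le\mathbb E\exp\big(2^{-u}kl/6\big). \tag{18}$$
The Gaussian binomial coefficients satisfy $2^{j(a-j)}\le\binom aj_2\le4\cdot2^{j(a-j)}$. Hence, for $0\le j\le v:=\min(k,l)$,
$$\Pr\{u=j\}=2^{j^2}\binom lj_2\binom kj_2\Big/\binom{k+l}l_2\le16\cdot2^{-(k-j)(l-j)} .$$

The values $u\le v/2$ contribute at most $32\cdot2^{-kl/4}e^{kl/6}\le32$ to (18). For $u>v/2$, the exponent in (18) is at most $\frac\mu6v2^{-v/2}\le\frac\mu3\le\frac12\log n$. Therefore $1/\pi\le32+\sqrt n\le33\sqrt n$. □

## 5. CONCLUSIONS

For $m\le n$ and any unitary transform with entries $\mathcal O(1/\sqrt{mn})$, an SRM with the local randomizer needs only $\mathcal O(rn[\log n+\log(2r)\log(em/r)])$ measurements for nuclear norm minimization to recover all matrices of rank at most $r$, with high probability. For the WHT, Theorems 3.1 and 4.1 determine the threshold for uniform recovery up to absolute constants:
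$$M\asymp\min\big\{mn,\ rn\,[\log n+\log(2r)\log(em/r)]\big\}.$$
No bound of smaller order can therefore hold for the whole class of transforms. We have not optimized the dependence on the distortion $\delta$, and we do not claim optimality for other individual transforms such as the DFT or the DCT.
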